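\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\dd}{\mathrm{d}}

\title{Optimal Mean-Value Formulas in Low-Density Regions:\\
Heat-Ball Variance, Lower Bounds, and Exact Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density evolving under the heat equation can be evaluated by averaging its
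earlier values over a heat ball, over a Gaussian time slice, or in many other
ways. Bai, Du, Lai and Jia found that the first two choices have nearly the
same variance in their tests, and that the estimate fails at a fixed radius in
high dimension. We determine how well any positive averaging rule can do.

Let the density at the anchor be at least $e^{-H}$ times its largest possible
value. In fixed dimension $d$, the worst-case relative variance is exponential
in $H$ for the Gaussian slice and of order $(H/\log H)^{d/2}$ for the heat
ball. The best possible order is $\log H\,(\log\log H)^{d/2}$, and a formula on
a truncated paraboloid, with a rejection-free sampler, attains it. The same
order is a lower bound on the number of nodes of every accurate rule with
nonnegative weights and a given time lag, random or deterministic, biased or
not. In all dimensions we find the logarithm of the optimal number of nodes up
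to $O(\sqrt d)$. An integral test characterizes the variance bounds that a
single formula can satisfy for all $H$.
\end{abstract}

\noindent\textbf{Keywords}: Heat-ball identity, Mean-value formula, Low-density
regions, Minimax sample size, Iterated logarithm

%==========================================================
\section{Introduction}\label{sec:intro}
%==========================================================

In a diffusion-based generative model the marginal density ranges over many
orders of magnitude. A local identity for this density is useful in a
low-density region only if its integrals can be evaluated to relative accuracy.
Bai, Du, Lai and Jia~\cite{BDLJ} derive such identities for Fokker--Planck
equations from Watson's heat-ball formula~\cite{Watson1973}, and sample them
exactly. Their variance bound is absolute, and they point out that it may say
little when the density is small.

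They also report two limitations, both already visible at zero drift. At
matched time lag, the heat ball and the Gaussian semigroup have the same
variance to leading order in the radius, and they conclude that the heat ball
does not reduce variance~\cite[Remark~5.6]{BDLJ}. In high dimension the density
estimator becomes heavy-tailed unless the radius is of order
$d^{-1/2}$~\cite[Remark~5.5]{BDLJ}. Now every suitably stopped Brownian motion
gives a mean-value formula, and each formula can be combined with antithetic
sampling, importance sampling or quadrature. This leads to the question studied
here: among all these methods, what is the least number of evaluations that
gives a prescribed relative accuracy at a prescribed time lag?

We measure how low the density is by its \emph{depth} $H$, defined by
$u(x_0,\tau_0)=(4\pi\tau_0)^{-d/2}e^{-H}$. Table~\ref{tab:rates} gives the
answer in fixed dimension. The agreement between the heat ball and the
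semigroup ends at large depth, where the heat ball is exponentially better. The
optimal formula is exponentially better again.

\begin{table}[ht]
\centering
\caption{Worst-case relative second moment of one sample at depth $H\to\infty$,
for $\tau_0=1$ and fixed dimension, radius and lag.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
formula & second moment & result\\
\midrule
Gaussian semigroup, lag $\ell$ & $(1-\ell^2)^{-d/2}e^{2\ell H/(1+\ell)}$ & Theorem~\ref{thm:watson}\\
heat ball, radius $r$ & $(\frac12+o(1))\bigl(r^2H/(4\pi d\log H)\bigr)^{d/2}$ & Theorem~\ref{thm:watson}\\
truncated paraboloid & $O\bigl(\log H\,(\log\log H)^{d/2}\bigr)$ & Theorem~\ref{thm:paraboloid}\\
any positive formula & $\Omega\bigl(\log H\,(\log\log H)^{d/2}\bigr)$ & Corollary~\ref{cor:regimes}\\
\bottomrule
\end{tabular}
\end{table}

The main result, Theorem~\ref{thm:main}, is uniform in the dimension. It shows
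that the optimal cost is the larger of a cost of dimension and a cost of depth,
up to a factor $e^{O(\sqrt d)}$. The first is exponential in $d$ at fixed lag,
so the second limitation observed in~\cite{BDLJ} is shared by every positive
rule. For polynomial cost, the radius $d^{-1/2}$ can be enlarged by at most a
factor of order $\sqrt{\log d}$ (Proposition~\ref{prop:dimension}).

Section~\ref{sec:setup} defines the rules and states the main result.
Section~\ref{sec:classical} treats the two classical formulas.
Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds,
and Section~\ref{sec:test} proves the integral test.

\paragraph{Other related work.}
Watson~\cite{Watson2000} compares different kernels on the heat ball from the
viewpoint of potential theory, and heat-ball walks are developed
in~\cite{DH,Bao}. For a given proposal and target, Chatterjee and
Diaconis~\cite{CD} determine the sample size of importance sampling; we use
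their truncation argument.

The closest ideas come from sequential analysis. A stopped Brownian motion is
also a sequential test, and the iterated logarithm in our bound is an analogue
of Farrell's lower bound for tests of power one~\cite{Farrell}; see
also~\cite{DuchiHaque}. For $d=1$, the factor $(\log\log H)^{d/2}$ corresponds
to the second-order term in Pollak's minimax analysis of such
tests~\cite{Pollak}. Liu, Gao and Samworth~\cite{LGS} obtained a rate of the
form $\sqrt{d\log\log}$, with its constant, in changepoint detection. We use
the mixture martingales of Robbins and Siegmund~\cite{RS} and the eigenfunction
approach to square-root boundaries of Breiman~\cite{Breiman}. Our integral test
has the form of Petrovsky's criterion~\cite{Petrovsky}. These testing bounds do
not apply directly to an averaging rule, which need not come from a stopping
time and may have dependent nodes, unequal weights and a bias. We know of no
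earlier solution of the minimax problem for mean-value formulas.

%==========================================================
\section{Problem setup and main result}\label{sec:setup}
%==========================================================

Throughout, $n:=d/2$ and $\Phi(x,\tau):=(4\pi\tau)^{-n}e^{-|x|^2/(4\tau)}$. Let
$u(\cdot,\tau)=\Phi(\cdot,\tau)*\nu$, where $\nu$ is any probability measure on
$\R^d$. By translation and parabolic scaling we take the anchor to be
$(x_0,\tau_0)=(0,1)$. A \emph{node} is a point $\zeta=(z,\sigma)$ with
$z\in\R^d$ and time lag $0<\sigma<1$. Write
\[
 U(\zeta):=\frac{u(z,1-\sigma)}{u(0,1)},\qquad
 q:=\frac{|z|^2}{4\sigma},\qquad
 A(\sigma):=n\log\frac1{1-\sigma},
\]
and let $\Ucal_H$ be the set of all $U$ with $(4\pi)^nu(0,1)\ge e^{-H}$. The
point mass at $y$ has depth $h=h(y):=|y|^2/4$, and its function $U$ is
\begin{equation}\label{eq:K}
 K_y(\zeta)=\frac{\Phi(y-z,1-\sigma)}{\Phi(y,1)}
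 =\exp\Bigl(A(\sigma)+q-\frac{|z-\sigma y|^2}{4\sigma(1-\sigma)}\Bigr).
\end{equation}
If $\Pi$ is the probability measure proportional to $e^{-h}\nu$, then every
$U\in\Ucal_H$ satisfies
\begin{equation}\label{eq:mixture}
 U=\int K_y\,\Pi(\dd y),\qquad \int e^{h}\,\dd\Pi\le e^H,\qquad
 U\le e^{A(\sigma)+q}.
\end{equation}
The last bound is the sharp Harnack inequality for the heat
equation~\cite{LiYau}.

\paragraph{Formulas and rules.}
A \emph{mean-value formula} is a probability measure $\mu$ on nodes with
$\int K_y\,\dd\mu=1$ for all $y$. Then $\int U\,\dd\mu=1$ for all $U$, and we
set
\[
 V(\mu,H):=\sup_{U\in\Ucal_H}\int U^2\,\dd\mu .
\]
A \emph{positive rule} consists of random nodes $\zeta_1,\dots,\zeta_N$ and
weights $w_1,\dots,w_N\ge0$ whose mean measure
$\mu:=\E\sum_iw_i\delta_{\zeta_i}$ has total mass one. Their joint law is
arbitrary but does not depend on $u$, and $\mu$ need not be a mean-value
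formula. The plain, antithetic, bounding-cylinder and product-quadrature
evaluations of the Watson mean in~\cite{BDLJ} are all positive rules.

Fix $0<\varepsilon<\beta<1$. A rule or formula \emph{reaches lag $\ell$} if
$\mu\{\sigma\ge\ell\}\ge\beta$. Some condition of this kind is needed, since
otherwise one node next to the anchor suffices. A rule is \emph{accurate at
depth $H$} if
\[
 \E\Bigl|\sum_iw_iU(\zeta_i)-1\Bigr|\le\varepsilon
 \qquad\text{for all }U\in\Ucal_H .
\]
Let $N^\star(d,\ell,H)$ be the least number of nodes of a positive rule that
reaches lag $\ell$ and is accurate at depth $H$. Note that the average of
$\lceil V(\mu,H)/\varepsilon^2\rceil$ independent samples from a mean-value
formula $\mu$ is accurate at depth $H$.

For $x\ge0$ define
\[
 \Lambda(x):=x-n\log(1+x/n)=\int_0^x\frac{t\,\dd t}{n+t}\ \ge\ \frac{x^2}{2(n+x)} .
\]
This function is increasing and convex and vanishes at $0$, so it is
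superadditive. Since $n\ge\frac12$,
\begin{equation}\label{eq:shift}
 \Lambda(x+t\sqrt n)\ge\Lambda(x)+t/5\qquad(x\ge0,\ t\ge1).
\end{equation}

\begin{theorem}[Optimal number of nodes]\label{thm:main}
There is a constant $C$, depending only on $\varepsilon$ and $\beta$, with the
following property. Let $d\ge1$, $0<\ell\le\frac12$ and $H\ge Cd$. Set
$T:=\log(e+\ell H/\sqrt n)$, and define $L\ge0$ by $\Lambda(L)=\log T$. Then
\begin{equation}\label{eq:main}
 \Bigl|\log N^\star(d,\ell,H)-\max\Bigl\{\frac d2\log\frac1{1-\ell},\ L\Bigr\}\Bigr|
 \le C\sqrt d .
\end{equation}
The upper bound is attained by independent, equally weighted samples from a
mean-value formula with bounded support.
\end{theorem}

The lower bound is proved in Section~\ref{sec:lower} and the upper bound in
Section~\ref{sec:harnack}.

\begin{corollary}[Three regimes]\label{cor:regimes}
\leavevmode
\begin{enumerate}
\item[(a)] For fixed $d$ and $\ell$, $N^\star\asymp\log H\,(\log\log H)^{d/2}$
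as $H\to\infty$. The infimum of $V(\mu,H)$ over mean-value formulas that reach
lag $\ell$ is at least of this order.
\item[(b)] For fixed $\ell$ there is $c>0$ such that
$N^\star=(1-\ell)^{-d/2}e^{O(\sqrt d)}$ as $d\to\infty$, uniformly in
$Cd\le H\le\exp(e^{cd})$.
\item[(c)] For $\ell=d^{-1/2}$ and $H=d^2$,
$\log N^\star\sim\sqrt{d\log\log d}$ as $d\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use $e^L=T(1+L/n)^n$ and
$N^\star\le\lceil V(\mu,H)/\varepsilon^2\rceil$. In (b), $\Lambda(A(\ell))$ is
a fixed positive multiple of $d$, so $L\le A(\ell)$ if $c$ is small. In (c),
$A(\ell)=O(\sqrt d)$, $T\sim\log d$, and $\Lambda(x)\sim x^2/d$ for $x=o(d)$.
\end{proof}

\begin{remark}[Scope]\label{rem:scope}
A formula with mean lag $\bar\ell$ has
$\mu\{\sigma\ge\bar\ell/2\}\ge\bar\ell/2$, so the variance lower bound in (a)
also holds at matched mean lag, the convention of~\cite{BDLJ}. The lower bounds
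apply to any Fokker--Planck method that reduces to a positive rule at zero
drift. We claim no upper bound for nonlinear drift. Signed weights, nonlinear
estimators and nodes chosen after observing $u$ are outside the model.
\end{remark}

%==========================================================
\section{The heat ball and the semigroup at low density}\label{sec:classical}
%==========================================================

Nodes at lags below $1/H$ contribute a bounded amount to the second moment of
any formula. At larger lags we can use the Harnack bound in~\eqref{eq:mixture}.

\begin{lemma}[Short lags]\label{lem:short}
If $\mu$ is a mean-value formula, $0<\sigma_1\le\frac13$ and $U\in\Ucal_H$, then
$\int_{\{\sigma\le\sigma_1\}}U^2\,\dd\mu\le2^ne^{3\sigma_1H}$. Consequently, if
$e^{A(\sigma)+q}\le M$ holds $\mu$-almost everywhere on $\{\sigma>\sigma_1\}$,
then $V(\mu,H)\le2^ne^{3\sigma_1H}+M$.
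\end{lemma}

\begin{proof}
By~\eqref{eq:K}, for $\sigma\le\sigma_1$,
\[
 \frac{K_y^2}{K_{2y}}=(1-\sigma)^{-n}
 \exp\Bigl(\frac{2\sigma|y|^2-|z|^2}{4(1-\sigma)}\Bigr)\le2^ne^{3\sigma_1h}.
\]
Now use $U^2\le\int K_y^2\,\dd\Pi$, $\int K_{2y}\,\dd\mu=1$, and
$\int e^{3\sigma_1h}\,\dd\Pi\le e^{3\sigma_1H}$, which is Jensen's inequality.
On $\{\sigma>\sigma_1\}$ we have $U^2\le MU$.
\end{proof}

The semigroup formula $\mu^{\rm G}_\ell$ has $\sigma=\ell$ and
$z\sim\Ncal(0,2\ell I)$. For a radius $r$ with $\bar\sigma:=r^2/(4\pi)<1$,
Watson's formula is
\[
 \dd\mu^{\rm W}_r=(4\pi\bar\sigma)^{-n}\,\frac q\sigma\,
 \mathbf 1\{\psi\ge0\}\,\dd z\,\dd\sigma,\qquad
 \psi:=n\log(\bar\sigma/\sigma)-q .
\]

\begin{theorem}[Variance of the classical formulas]\label{thm:watson}
For all $H\ge0$, $V(\mu^{\rm G}_\ell,H)=(1-\ell^2)^{-d/2}e^{2\ell H/(1+\ell)}$.
For fixed $d$ and $r$,
\[
 V(\mu^{\rm W}_r,H)\sim\frac12\Bigl(\frac{r^2H}{4\pi d\log H}\Bigr)^{d/2}
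 \qquad(H\to\infty).
\]
\end{theorem}

\begin{proof}
A Gaussian integral gives
$\int K_y^2\,\dd\mu^{\rm G}_\ell=(1-\ell^2)^{-n}e^{2\ell h/(1+\ell)}$. Since
$2\ell<1+\ell$, Jensen's inequality and~\eqref{eq:mixture} show that a point
mass with $h=H$ is extremal.

For the heat ball, let $v(h):=\int K_y^2\,\dd\mu^{\rm W}_r$ and
$M_h:=(\bar\sigma h/(n\log h))^n$. Put $\sigma_1=n\log h/(6h)$. By
Lemma~\ref{lem:short}, the lags $\sigma\le\sigma_1$ contribute
$O(h^{n/2})=o(M_h)$ to $v(h)$. On the rest of the heat ball,
$K_y\le(1-\bar\sigma)^{-n}(\bar\sigma/\sigma_1)^n=O(M_h)$. It therefore suffices
to find the limiting law of $K_y/M_h$ under the probability measure
$K_y\,\dd\mu^{\rm W}_r$.

Substitute $\sigma=t/h$ and $z=\sigma y+2\sqrt{\sigma(1-\sigma)}\,\xi$. Then
$q=\bigl|\sqrt t\,y/|y|+\sqrt{1-t/h}\,\xi\bigr|^2$ and
\[
 K_y=(1-\sigma)^{-n}\Bigl(\frac{\bar\sigma h}{t}\Bigr)^ne^{-\psi-|\xi|^2},\qquad
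 K_y\,\dd\mu^{\rm W}_r=\pi^{-n}e^{-\psi-|\xi|^2}\,\frac qt\,
 \mathbf 1\{\psi\ge0\}\,\dd\xi\,\dd t .
\]
Let $\xi$ stay in a bounded set and let $\frac12n\log h\le t\le2n\log h$.
Uniformly there, $q/t\to1$ and $\partial_t\psi\to-1$. Moreover $\psi$ tends to
$+\infty$ at the left endpoint and is negative at the right one, and bounded
values of $\psi$ force $t\sim n\log h$. Thus this window has a density in the
variables $(\xi,\psi)$ that converges locally uniformly to
$\pi^{-n}e^{-\psi-|\xi|^2}$ on $\R^d\times[0,\infty)$. The limit has mass one,
so the mass outside the window tends to zero. On the window,
$K_y/M_h\to e^{-\psi-|\xi|^2}$ locally uniformly. Hence
\[
 \frac{v(h)}{M_h}\longrightarrow
 \pi^{-n}\int_0^\infty\!\!\int_{\R^d}e^{-2\psi-2|\xi|^2}\,\dd\xi\,\dd\psi=2^{-n-1}.
\]
Finally, $v$ is locally bounded. As $H\to\infty$ we therefore have, uniformly
in $h$,
\[
 v(h)\le(1+o(1))\,v(H)\max\{1,h/H\}^n\le(1+o(1))\,v(H)\Bigl(1+\frac nHe^{h-H}\Bigr).
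\]
Integration against $\Pi$ gives $V(\mu^{\rm W}_r,H)\sim v(H)$.
\end{proof}

%==========================================================
\section{A lower bound for all positive rules}\label{sec:lower}
%==========================================================

In fixed dimension the idea is the following. By~\eqref{eq:K}, a node amplifies
the sources $y$ near $z/\sigma$ by about $e^q$. The distance $|y|$ ranges over
about $\log H$ scales, which must share a total weight of one, so $e^q$ has to
be at least about $\log H$. Such a node serves only a fraction $q^{-d/2}$ of the
sources at its scale. We make this count rigorous, uniformly in $d$, by
averaging over Gaussian sources.

In this section
\[
 \eta:=(\beta-\varepsilon)/32,\qquad b:=\sqrt{n/\eta},\qquad R:=2\sqrt H,
\]
and we fix a positive rule that reaches lag $\ell\le\frac12$ and is accurate at
depth $H$. Applying the rule to $K_y$ gives
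\begin{equation}\label{eq:accuracy}
 \int K_y\,\dd\mu\le2,\qquad
 \E\sum_i\min\{w_iK_y(\zeta_i),1\}\ge1-\varepsilon\qquad(|y|\le R).
\end{equation}

\subsection{Gaussian sources}

For $a\ge0$ let $\gamma_a:=\Ncal(0,2(1+a)I)$. Completing the square gives
\begin{equation}\label{eq:posterior}
 K_y(\zeta)\,\gamma_a(\dd y)=G_a(\zeta)\,\gamma_a^\zeta(\dd y),\qquad
 \gamma_a^\zeta:=\Ncal(m_a,2v_aI),
\end{equation}
where
\[
 m_a=\frac{(1+a)z}{1+a\sigma},\qquad v_a=\frac{(1+a)(1-\sigma)}{1+a\sigma},\qquad
 G_a(\zeta)=g(a\sigma,q),\qquad g(p,q):=\frac{e^{qp/(1+p)}}{(1+p)^n}.
\]
The function $g$ is increasing in $q$, and
\begin{equation}\label{eq:g}
 \partial_p\log g(p,q)=\frac{q-n-np}{(1+p)^2},\qquad
 \max_pg(p,n+x)=g(x/n,n+x)=e^{\Lambda(x)}\quad(x\ge0).
\end{equation}
Define a shell of sources and the contribution of one weighted node by
\[
 S_a:=\Bigl\{y:\Bigl|\frac{|y|^2}{4(1+a)}-n\Bigr|\le b\Bigr\},\qquad
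 F_a(\zeta,w):=\int_{S_a}\min\{wK_y(\zeta),1\}\,\gamma_a(\dd y).
\]
The outer radius of $S_a$ is $r_a:=2\sqrt{(1+a)(n+b)}$. A
$\mathrm{Gamma}(n,1)$ variable has mean and variance $n$, so
$\gamma_a(S_a)\ge1-\eta$. By~\eqref{eq:accuracy},
\begin{equation}\label{eq:demand}
 \E\sum_iF_a(\zeta_i,w_i)\ge1-\varepsilon-\eta\qquad\text{whenever }r_a\le R .
\end{equation}

\begin{lemma}[Contribution of one node]\label{lem:node}
For every node $\zeta$ and every $w\ge0$,
\[
 F_a(\zeta,w)\le wG_a(\zeta),\qquad
 F_a(\zeta,w)\le\eta\,wG_a(\zeta)+e^{2b}\Bigl(\frac{1-\sigma}{1+a\sigma}\Bigr)^n .
\]
\end{lemma}

\begin{proof}
The first bound follows from~\eqref{eq:posterior}. Let
$D=\{y:|y-m_a|^2\le4v_a(n+b)\}$. Then $\gamma_a^\zeta(D^c)\le\eta$, so $D^c$
contributes at most $\eta wG_a$. On $S_a\cap D$ we have
$\dd\gamma_a/\dd\gamma_a^\zeta\le e^{2b}(v_a/(1+a))^n$, and this number
therefore bounds $\gamma_a(S_a\cap D)$.
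\end{proof}

\subsection{The cost of dimension}

\begin{proposition}[Typical anchors]\label{prop:dimension}
If $H\ge n+b$, then $N\ge\eta\,e^{A(\ell)-2b}$ and $N\ge\eta^2e^{d\ell/16}$.
\end{proposition}

\begin{proof}
Use~\eqref{eq:demand} with $a=0$, for which $G_0=1$. The nodes with
$\sigma<\ell$ contribute at most $1-\beta$, so the others contribute at least
$31\eta$. By Lemma~\ref{lem:node} they contribute at most
$\eta+Ne^{2b-A(\ell)}$. This gives the first bound.

For the second, consider first the nodes with $\ell\le\sigma\le\frac12$ and
$|z|^2\le n\sigma$. They satisfy $\log K_0\ge n\sigma-|z|^2/2\ge n\ell/2$, so
by~\eqref{eq:accuracy} their $\mu$-mass is at most $2e^{-n\ell/2}$. Every other
node with $\sigma\ge\ell$ satisfies
\[
 F_0(\zeta,w)\le\sqrt w\int\sqrt{K_y}\,\dd\gamma_0
 =\sqrt w\,\Bigl(\frac{2\sqrt{1-\sigma}}{2-\sigma}\Bigr)^n
 e^{-|z|^2/(8(2-\sigma))}\le\sqrt w\,e^{-n\ell/16}.
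\]
Indeed, either $|z|^2>n\ell$, or $\sigma>\frac12$ and the middle factor is at
most $(8/9)^{n/2}\le e^{-n/32}$. Since $\E\sum_i\sqrt{w_i}\le\sqrt N$, we obtain
$31\eta\le2e^{-n\ell/2}+\sqrt Ne^{-n\ell/16}\le3\sqrt Ne^{-n\ell/16}$.
\end{proof}

Polynomial cost thus requires $\ell=O(\log d/d)$, which for a heat ball means
$r=O(\sqrt{\log d/d})$. By Theorem~\ref{thm:watson}, the semigroup has
polynomial cost at such lags when $H=O(d)$.

\subsection{The cost of depth}

Set $k:=8\eta^{-2}$ and $\omega(t):=\min\{t,1/t\}^{\eta/6}$. The next lemma is
elementary and is proved in Appendix~\ref{app:calculus}.

\begin{lemma}[Four ranges]\label{lem:ranges}
Let $x\ge k\sqrt n$, $p_0:=\eta/\sqrt n$ and $p_2:=x/n$. There is
$\lambda\in[1,3k]$ such that, with $p_1:=p_2/\lambda$:
\begin{enumerate}
\item[(i)] $g(p,q)\le1+5\eta\,g(p/\eta,q)$ if $0<p<p_0$;
\item[(ii)] $g(p,q)\le2e^{\Lambda(x)}\omega(p/p_2)$ if $p\ge p_0$ and $q\le n+x$;
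\item[(iii)] $g(p,q)\le\eta\,g(\lambda p,q)$ if $p_0\le p\le p_1$ and $q>n+x$;
\item[(iv)] $(1+p)^{-n}\le3k\,e^{k\sqrt n+\Lambda(x)-x}\omega(p/p_2)$ if $p\ge p_1$.
\end{enumerate}
\end{lemma}

It implies that sources at scale $a$ require either weight or nodes at lags
comparable to $x/(na)$.

\begin{proposition}[Cost of one scale]\label{prop:scale}
There is $C_0=C_0(\varepsilon,\beta)\ge1$ such that, if $a\ge1/(\ell\sqrt n)$,
$C_0n(1+a)\le H$ and $x\ge C_0\sqrt n$, then
\begin{equation}\label{eq:scale}
 e^{-\Lambda(x)}\le C_0\,\E\sum_i\bigl(w_i+e^{C_0\sqrt n-x}\bigr)\,
 \omega\Bigl(\frac{na\sigma_i}{x}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Since $b\le n\sqrt{2/\eta}$, a large $C_0$ ensures $R^2\ge180k^2r_a^2$ and
$x\ge k\sqrt n$. Call a node \emph{far} if $|m_a|>3r_a$, and \emph{near}
otherwise. We bound the sum in~\eqref{eq:demand}.

\emph{Step 1 (far nodes).} Translate the ball $\{|y|\le r_a\}$ by $2r_a$ in the
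direction of $m_a$. The image lies in $\{|y|\le R\}$, and $|y-m_a|^2$ decreases
by at least $4r_a^2$ at every point. As $v_a\le1+a$, the density of
$\gamma_a^\zeta$ increases by a factor of at least
$e^{4b}\ge8b^2\ge1/\eta$. Hence
$F_a(\zeta,w)\le\eta w\int_{|y|\le R}K_y(\zeta)\,\dd\gamma_a$.
By~\eqref{eq:accuracy}, far nodes contribute at most $2\eta$.

\emph{Step 2 (neighbouring scales).} Let $1\le t\le3k$. At a near node,
$|m_{ta}|\le3tr_a$ and $v_{ta}\le t(1+a)$. The mean of $|y|^2$ under
$\gamma_{ta}^\zeta$ is then at most $10t^2r_a^2\le R^2/2$. Markov's inequality
gives $G_{ta}(\zeta)\le2\int_{|y|\le R}K_y(\zeta)\,\dd\gamma_{ta}$, and so
\begin{equation}\label{eq:near}
 \int_{\rm near}G_{ta}\,\dd\mu\le4\qquad(1\le t\le3k).
\end{equation}

\emph{Step 3 (near nodes).} Assign each near node to a range of
Lemma~\ref{lem:ranges} that contains $(p,q)=(a\sigma,q)$. Use the first bound of
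Lemma~\ref{lem:node} in ranges (i)--(iii) and the second in range (iv). Write
$\omega_i=\omega(na\sigma_i/x)$.

Nodes in range (i) have $\sigma<\ell$, so by~\eqref{eq:near} with $t=1/\eta$
they contribute at most $1-\beta+20\eta$. Range (ii) contributes at most
$2e^{\Lambda(x)}\E\sum_iw_i\omega_i$. Range (iii) contributes at most $4\eta$,
by~\eqref{eq:near} with $t=\lambda$. Range (iv) contributes at most
$4\eta+3ke^{2b+k\sqrt n+\Lambda(x)-x}\,\E\sum_i\omega_i$, by~\eqref{eq:near}
with $t=1$. Inserting these bounds in~\eqref{eq:demand} leaves
\[
 \eta=\beta-\varepsilon-31\eta\le
 e^{\Lambda(x)}\,\E\sum_i\bigl(2w_i+3ke^{2b+k\sqrt n-x}\bigr)\omega_i ,
\]
which gives~\eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Proposition~\ref{prop:dimension} gives $\log N\ge A(\ell)-C\sqrt d$. Next,
assume $H\ge2C_0n$ and take $x=\log N+C_0\sqrt n$, so that
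$\E\sum_i(w_i+e^{C_0\sqrt n-x})=2$. Integrate~\eqref{eq:scale} with respect to
$\dd a/a$ over $1/(\ell\sqrt n)\le a\le H/(2C_0n)$. Since
$\int_0^\infty\omega(t)\,\dd t/t=12/\eta$,
\[
 \log\frac{\ell H}{2C_0\sqrt n}\le\frac{24C_0}\eta\,e^{\Lambda(x)} .
\]
This is also true when the interval is empty. Thus $T\le C'e^{\Lambda(x)}$ with
$C'=C'(\varepsilon,\beta)\ge e$. By~\eqref{eq:shift},
$L\le x+5\sqrt n\log C'\le\log N+C\sqrt d$.
\end{proof}

%==========================================================
\section{Optimal formulas and exact sampling}\label{sec:upper}
%==========================================================

Let $Z$ be Brownian motion from the origin with generator $\Delta$, and let
$q_\sigma:=|Z_\sigma|^2/(4\sigma)$. Each $K_y(Z_\sigma,\sigma)$ is a martingale
on $[0,1)$ with mean one. For every stopping time $0<\varrho\le\ell$, possibly
randomized, the law of $(Z_\varrho,\varrho)$ is therefore a mean-value formula.
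We stop before the Harnack bound becomes large. The next estimate shows how
small that bound can be kept while most paths still reach lag $\ell$.

\begin{lemma}[Crossing probability on one scale]\label{lem:crossing}
For $x>0$ and $0<s<1/e$,
\[
 \PP\Bigl(\max_{s\le\sigma\le es}q_\sigma\ge n+\sqrt n+x\Bigr)\le2e^4e^{-\Lambda(x)} .
\]
\end{lemma}

\begin{proof}
Put $p_2=x/n$ and $\kappa=\sqrt n\,p_2/(1+p_2)$. Since $G_a$ is a mixture of
the $K_y$, the process
$W_\sigma=\int_{p_2/(es)}^{ep_2/s}G_a(Z_\sigma,\sigma)\,\dd a/a$ is a positive
martingale with mean $2$. Let $p=p_2e^t$ with $0\le t\le1$. Then $p-p_2\le pt$,
so~\eqref{eq:g} gives
\[
 \frac{\dd}{\dd t}\log g(p,n+x)=-\frac{np(p-p_2)}{(1+p)^2}\ge-e^2\kappa^2t .
\]
If $q\ge n+\sqrt n+x$, it follows that
$\log g(p,q)\ge\Lambda(x)+\kappa-4\kappa^2t^2$. For $\sigma\in[s,es]$, the
values of $a\sigma$ in $W_\sigma$ cover $[p_2,ep_2]$. At a crossing,
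integration over $0\le t\le1/(1+\kappa)$ thus gives
$W_\sigma\ge e^{\Lambda(x)-4}e^\kappa/(1+\kappa)\ge e^{\Lambda(x)-4}$. Apply
the maximal inequality.
\end{proof}

\subsection{A truncated paraboloid}

For $0<\alpha<1$ consider the Kummer function
\[
 \phi(q):={}_1F_1(-\alpha;n;q)
 =1-\sum_{j\ge1}\frac{\alpha(1-\alpha)\cdots(j-1-\alpha)}{n(n+1)\cdots(n+j-1)}\,\frac{q^j}{j!}.
\]
It solves $q\phi''+(n-q)\phi'=-\alpha\phi$. It decreases from $1$ to $-\infty$
on $[0,\infty)$, so it has exactly one positive zero $q_\ast$.

\begin{algorithm}[ht]
\caption{Exact sampler for the paraboloid formula}
\label{alg:paraboloid}
\textbf{Input:} $d$, lag $\ell\le\frac12$, fraction $\beta$, depth $H>e/\ell$.\\
Set $\alpha=(1-\beta)/(2\log H)$ and compute $q_\ast$ once\;
Draw independent $q\sim\mathrm{Gamma}(n,1)$, $\hat z\sim\mathrm{Unif}(\mathbb S^{d-1})$
and $\theta_1,\theta_2\sim\mathrm{Unif}(0,1)$\;
\eIf{$\theta_1\ge\phi(q)$}{set $\sigma=1/H$\;}{
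 set $\sigma=\min\{\ell,\ \theta_2^{-1/\alpha}/H\}$, and replace $q$ by $q_\ast$ if $\sigma<\ell$\;}
Return the node $(2\sqrt{\sigma q}\,\hat z,\ \sigma)$\;
\end{algorithm}

\begin{theorem}[An optimal formula in fixed dimension]\label{thm:paraboloid}
The output law $\mu_H$ of Algorithm~\ref{alg:paraboloid} is a mean-value
formula. For fixed $d,\ell,\beta$ and all large $H$, it reaches lag $\ell$ and
\[
 V(\mu_H,H)=O\bigl(\log H\,(\log\log H)^{d/2}\bigr).
\]
\end{theorem}

\begin{proof}
Let $\phi_+=\max\{\phi,0\}$. Run $Z$ until time $1/H$, and continue with
probability $\phi_+(q_{1/H})$. A continued path stops when $q_\sigma=q_\ast$ or
$\sigma=\ell$. Call the resulting stopping time $\varrho$.

In the time $\log\sigma$, the process $Z_\sigma/\sqrt{2\sigma}$ is a stationary
Ornstein--Uhlenbeck process. Its generator acts on functions of $q$ as
$q\partial_q^2+(n-q)\partial_q$. The semigroup killed at $q=q_\ast$ is symmetric
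with respect to the Gaussian measure, and it maps $\phi$ to $e^{-\alpha t}\phi$
in time $t$. With $\Gamma_n$ the $\mathrm{Gamma}(n,1)$ law, this gives
\[
 \PP(\varrho\ge\sigma,\ q_\sigma\in\dd q)=(H\sigma)^{-\alpha}\,\phi_+(q)\,\Gamma_n(\dd q)
 \qquad(1/H<\sigma\le\ell).
\]
By rotation invariance, the direction of $Z_\varrho$ is uniform and independent
of $(q_\varrho,\varrho)$. Hence $(Z_\varrho,\varrho)$ has law $\mu_H$.

As $H\to\infty$ we have $\phi\to1$ pointwise, so
$\int\phi_+\,\dd\Gamma_n\to1$. Also
$(H\ell)^{-\alpha}\ge e^{-(1-\beta)/2}>\beta$, so lag $\ell$ is reached. The
probability of stopping at level $q_\ast$ during $(1/H,e/H]$ is
$(1-e^{-\alpha})\int\phi_+\,\dd\Gamma_n\ge\alpha/2$. If $q_\ast>n+\sqrt n$,
Lemma~\ref{lem:crossing} now gives
$e^{\Lambda(q_\ast-n-\sqrt n)}\le4e^4/\alpha$. In either case
$e^{q_\ast}=O(\log H\,(\log\log H)^n)$. Lemma~\ref{lem:short} with
$\sigma_1=1/H$ gives $V(\mu_H,H)\le2^n(e^3+e^{q_\ast})$.
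\end{proof}

\subsection{A level set of the Harnack bound}\label{sec:harnack}

In high dimension we stop on a level set of $A(\sigma)+q$. The pointwise bound
in~\eqref{eq:mixture} then loses a factor of about $e^n$. We recover it by
showing that the last term in~\eqref{eq:K} is usually close to $n$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Write $A=A(\ell)$, $B=\max\{A,L\}$ and $\sigma_0=\min\{\ell,\sqrt n/H\}$. Let
$k\ge3$ now denote a large constant depending only on $\varepsilon$ and
$\beta$, and let $\mu$ be the law of $(Z_\varrho,\varrho)$ for
\[
 \varrho:=\ell\wedge\inf\Bigl\{\sigma>0:
 \frac{|Z_\sigma|^2}{4\max\{\sigma,\sigma_0\}}+A(\sigma)\ge n+B+k\sqrt n\Bigr\}.
\]
This formula is supported in $|z|^2\le4\ell(n+B+k\sqrt n)$.

\emph{Step 1 (the lag is reached).} The martingale $|Z_\sigma|^2/4-n\sigma$ has
variance $n\sigma^2$. A crossing before $\sigma_0$ requires it to reach
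$k\sqrt n\,\sigma_0$, which has probability at most $k^{-2}$.

The remaining times are covered by at most $2T$ of the intervals
$I_j:=[\ell e^{-j-1},\ell e^{-j}]$, $j\ge0$. On $I_j$, convexity gives
$A(\sigma)\le Ae^{-j}$. By Lemma~\ref{lem:crossing} and~\eqref{eq:shift}, a
crossing in these intervals has probability at most
\[
 2e^4e^{-(k-2)/5}\sum_je^{-\Lambda(B-Ae^{-j}+\sqrt n)} .
\]
Each term with $Ae^{-j}\le\sqrt n$ is at most $e^{-\Lambda(L)}=1/T$, and the
term $j=0$ is at most $1$. With $t=A/\sqrt n$, there are at most $t$ other
terms. Each is at most $e^{-\Lambda(A/2+\sqrt n)}\le e^{-t/10}$. The sum is thus
at most $2+1+te^{-t/10}\le7$, and $\PP(\varrho<\ell)\le1-\beta$ for large $k$.

\emph{Step 2 (one source).} Fix $y$ with $h\le2H$, and let
$\dd\QQ=K_y(Z_\ell,\ell)\,\dd\PP$. On $[0,\ell]$, the process $Z$ is under $\QQ$
a Brownian bridge ending at $y$ at time one. Write
\[
 X_\sigma:=\log K_y(Z_\sigma,\sigma)=A(\sigma)+q_\sigma-\tilde q_\sigma,\qquad
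 \tilde q_\sigma:=\frac{|Z_\sigma-\sigma y|^2}{4\sigma(1-\sigma)} .
\]
Since $e^{-X}$ is a $\QQ$-martingale, $X$ is a $\QQ$-submartingale. Gaussian
moments give
\[
 D(\sigma):=\E_\QQ X_\sigma=A(\sigma)-n\sigma+\sigma h,\qquad
 \mathrm{Var}_\QQ X_\sigma\le2(2\sigma h+n)+2n\le4\bigl(n+D(\sigma)\bigr).
\]
The function $D$ is convex and increasing, and $D(0)=0$. As $H\ge n$, we have
$D(\sigma_0)\le\sigma_0(n+h)\le3\sqrt n$.

Put $B'=B+2k\sqrt n$. Let $\sigma_-$ be the largest $\sigma\le\ell$ with
$D(\sigma)\le B'/2$, and let $\sigma_+=\min\{4\sigma_-,\ell\}$. Then
$\sigma_-\ge\sigma_0$. Each of the following events has $\QQ$-probability
$O(1/k)$, with an absolute implied constant.
\begin{enumerate}
\item $\max_{\sigma\le\sigma_-}X_\sigma\ge B'$. Doob's inequality for
$(X_\sigma-D(\sigma_-))_+^2$ bounds its probability by $16(n+B'/2)/B'^2$.
\item $\sigma_+<\ell$ and $X_{\sigma_+}\le B'$. Here $D(\sigma_+)\ge2B'$ by
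convexity, and Chebyshev's inequality gives the bound
$16(n+D(\sigma_+))/D(\sigma_+)^2$.
\item $\min_{[\sigma_-,\sigma_+]}\tilde q_\sigma\le n-k\sqrt n$. In the time
$t=\sigma/(1-\sigma)$, the process $(Z_\sigma-\sigma y)/(1-\sigma)$ is a
Brownian motion with generator $\Delta$. So $t(\tilde q_\sigma-n)$ is a
martingale with variance $nt^2$. As $t$ varies by a factor of at most $8$ on
this interval, Doob's inequality gives the bound $64/k^2$.
\end{enumerate}
Suppose that none of them occurs and that $X_\varrho>B'$. The first time $s$
with $X_s=B'$ satisfies $s<\varrho$ and $\sigma_-<s\le\sigma_+$. Then
$q_s+A(s)=B'+\tilde q_s>n+B+k\sqrt n$, which contradicts $s<\varrho$. With
$M=e^{B'}$, we conclude that
\[
 \int K_y\mathbf 1\{K_y>M\}\,\dd\mu=\QQ(X_\varrho>B')=O(1/k).
\]

\emph{Step 3 (arbitrary initial law).} For $U\in\Ucal_H$,~\eqref{eq:mixture}
gives $\Pi\{h>2H\}\le e^{-H}$. By convexity, for large $k$ and $H$,
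\[
 \int(U-M)_+\,\dd\mu\le\iint(K_y-M)_+\,\dd\mu\,\dd\Pi\le O(1/k)+e^{-H}\le\varepsilon/4 .
\]
Also $\int\min\{U,M\}^2\,\dd\mu\le M$. The average of $N$ independent samples
of $U$ therefore has mean absolute error at most $\sqrt{M/N}+\varepsilon/2$.
Taking $N=\lceil4M/\varepsilon^2\rceil$ gives $\log N\le B+C\sqrt d$.
\end{proof}

%==========================================================
\section{One formula for all depths}\label{sec:test}
%==========================================================

The formulas of Section~\ref{sec:upper} use a bound on the depth, which the
heat ball does not need. The extra cost of not knowing the depth can also be
determined.

\begin{theorem}[Integral test]\label{thm:test}
Fix $d$, $\beta$ and $\ell\le\frac12$, and let $\Psi:[1,\infty)\to[e,\infty)$ be
nondecreasing. There is a mean-value formula $\mu$ that reaches lag $\ell$ and
satisfies $V(\mu,H)=O(\Psi(H))$ as $H\to\infty$ if and only if
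\begin{equation}\label{eq:test}
 \int_1^\infty\frac{(\log\Psi(H))^{d/2}}{\Psi(H)}\,\frac{\dd H}H<\infty .
\end{equation}
In particular, the bound $\log H\,(\log\log H)^{\gamma}$ is attainable exactly
when $\gamma>d/2+1$.
\end{theorem}

\begin{proof}
In fixed dimension, $e^{-\Lambda(x)}\asymp x^ne^{-x}$ for $x\ge1$. If
\eqref{eq:test} holds, then $\sum_je^{-\Lambda(\log\Psi(e^j))}<\infty$. Put
$x_j=\log\Psi(e^j)+k$. By superadditivity we can choose $k$ so that
$2e^4\sum_je^{-\Lambda(x_j)}\le1-\beta$. Let $\varrho$ be the infimum of the
times $\sigma$ with $\sigma\in I_j$ and $q_\sigma\ge n+\sqrt n+x_j$ for some
$j\ge0$, and let $\varrho=\ell$ if there is none. By Lemma~\ref{lem:crossing},
$\PP(\varrho=\ell)\ge\beta$. By the Borel--Cantelli lemma, $\varrho>0$ almost
surely. If $\ell e^{-j-1}<\varrho\le\ell e^{-j}$, continuity gives
$q_\varrho\le n+\sqrt n+x_j$. Hence $e^{q_\varrho}=O(\Psi(H))$ on
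$\{\varrho>1/H\}$, and Lemma~\ref{lem:short} gives $V(\mu,H)=O(\Psi(H))$.

Conversely, suppose that $V(\mu,H)\le C\Psi(H)$ for large $H$, and take
$\varepsilon=\beta/2$. For large $a$ put
\[
 H_a=C_0n(1+a),\qquad N_a=\lceil C\Psi(H_a)/\varepsilon^2\rceil,\qquad
 x_a=\log N_a+C_0\sqrt n .
\]
It suffices to show that $\int^\infty e^{-\Lambda(x_a)}\,\dd a/a<\infty$. The
average of $N_a$ independent samples from $\mu$ is accurate at depth $H_a$.
Corollary~\ref{cor:regimes}(a) therefore gives $x_a\ge\log\log a$ for large
$a$, and Proposition~\ref{prop:scale} gives
\[
 e^{-\Lambda(x_a)}\le2C_0\int\omega(na\sigma/x_a)\,\dd\mu .
\]
Where $x_a\ge3\log\log a$, the left side is $O((\log a)^{-2})$, which is
integrable against $\dd a/a$. Elsewhere,
$\omega(na\sigma/x_a)\le3\,\omega(na\sigma/\log\log a)$. For large $a$ we have
$\dd a/a\le2\,\dd\log(a/\log\log a)$, so the integral of the last function is
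bounded uniformly in $\sigma$. Tonelli's theorem completes the proof.
\end{proof}

%==========================================================
\section{Conclusion}\label{sec:conclusion}
%==========================================================

The two limitations reported for heat-ball estimators have different causes.
The loss of relative accuracy at low density depends strongly on the formula.
The cost can be reduced to $\log H\,(\log\log H)^{d/2}$ evaluations, and no
positive rule does better. The exponential cost of a fixed lag in high
dimension belongs to the problem, and its optimal rate is $(1-\ell)^{-d/2}$.

These statements concern one averaging step, as in a local consistency test.
They do not give a faster solver from initial data, since any walk that is
iterated down to $\tau=0$ ends with the Gaussian law. Matching upper bounds for
nonlinear drift, where the source integral must also be sampled, remain open.

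%==========================================================
\appendix
\section{Proof of Lemma~\ref{lem:ranges}}\label{app:calculus}
%==========================================================

Set $\delta=k/\sqrt n\le p_2$ and $\lambda=1+\delta(1+p_2)/p_2$. Since
$n\ge\frac12$, we have $\lambda\le2+\delta\le3k$ and
$p_0\le\min\{1,p_2/2\}$. Also $\lambda\le2+p_2$, so
\begin{equation}\label{eq:p1}
 \frac{p_1}{1+p_1}=\frac{p_2}{\lambda+p_2}\ge\frac{p_2}{2(1+p_2)},\qquad
 \frac{1+p_2}{1+p_1}=1+\frac{(\lambda-1)p_1}{1+p_1}\le1+\delta .
\end{equation}

\emph{Range (i).} Let $p'=p/\eta\le n^{-1/2}$, $\xi=p/(1+p)$ and
$\xi'=p'/(1+p')$. Then $\vartheta:=\xi/\xi'\le3\eta<1$. From
$0\le\log(1+t)-t/(1+t)\le t^2/2$ we get
\[
 \log g(p,q)\le(q-n)\xi=\vartheta(q-n)\xi'\le\vartheta\bigl(\log g(p',q)+\tfrac12\bigr).
\]
Now use $t^\vartheta\le1+\vartheta t$ and $3\sqrt e<5$.

\emph{Range (ii).} By monotonicity we may take $q=n+x$. Then
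$g\le e^{\Lambda(x)}$, and $p\,\partial_p\log g=np(p_2-p)/(1+p)^2$. Note that
$np^2/(1+p)^2\ge\frac16$ for $p\ge n^{-1/2}$. For $p\ge2p_2$, the logarithmic
derivative is therefore at most $-\frac1{12}$. On $[p_0,p_2/2]$ it is at least
$np_2p/(2(1+p)^2)$. This function is smallest at an endpoint, and its endpoint
values are at least $k\eta/8$ and $\frac16$. Hence, for all $p\ge p_0$,
\[
 g(p,q)\le e^{\Lambda(x)}\min\{1,\,2p/p_2,\,2p_2/p\}^{\eta/6}\le2e^{\Lambda(x)}\omega(p/p_2).
\]

\emph{Range (iii).} Here $\lambda p\le p_2$. Chebyshev's integral inequality
for the decreasing functions $p_2-t$ and $(1+t)^{-2}$ gives
\[
 \log\frac{g(\lambda p,q)}{g(p,q)}
 \ge\int_p^{\lambda p}\frac{n(p_2-t)}{(1+t)^2}\,\dd t
 \ge\frac{n(p_2-p)}2\,\frac{(\lambda-1)p}{(1+p)(1+\lambda p)}
 \ge\frac{n\delta}2\,\frac p{1+p}\Bigl(1-\frac p{p_2}\Bigr).
\]
The last expression is concave in $p$. At $p_0$ it is at least
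$k\eta/8=1/\eta$. At $p_1$, by~\eqref{eq:p1}, it is at least
$n\delta^2/(4\lambda)\ge k/12\ge1/\eta$. Finally $e^{-1/\eta}\le\eta$.

\emph{Range (iv).} By~\eqref{eq:p1},
$(1+p_1)^{-n}\le e^{n\delta}(1+p_2)^{-n}=e^{k\sqrt n+\Lambda(x)-x}$. For
$p\ge p_1$,
\[
 \frac{np}{1+p}\ge\frac{np_2}{2(1+p_2)}=\frac1{2(1/n+1/x)}\ge\frac16 ,
\]
so $(1+p)^{-n}\le(1+p_1)^{-n}(p_1/p)^{\eta/6}$. It remains to note that
$(p_1/p)^{\eta/6}\le\lambda\,\omega(p/p_2)$ for $p\ge p_1$. \qed

\end{document}
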